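# ON SPARSE NULL SPACES AND AUGMENTED BLOCKS OF LOCALLY STABLE INDEFINITE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $2\times2$ block indefinite systems whose positive semidefinite $(1,1)$ block $A$ and constraint matrix $B^T$ are assembled from local contributions. The augmented Lagrangian approach replaces $A$ by $A+\gamma BB^T$, which is hard to precondition for large $\gamma$. Existing subspace correction methods rely on a local description of the null space of $B^T$, found separately for each discretization. We replace that description by the inf-sup condition on cubes of all sizes. Under this condition the spectrum of the overlapping Schwarz method lies in a fixed positive interval for all $\gamma\ge1$, apart from outliers whose number is bounded independently of $\gamma$. If $A+BB^T$ also satisfies the eigenvalue bound of a second order elliptic operator, then the null space is spanned exactly by the columns of a matrix $Z$ with $O(n\log n)$ nonzeros, and the nonzero eigenvalues of $Z^TAZ$ lie in a fixed positive interval. This yields one explicit preconditioner for all $\gamma\ge1$. The count $n\log n$ is optimal, and the global inf-sup condition would not suffice. The hypotheses hold for Stokes elements with a local Fortin operator on quasi-uniform meshes. On a cube, with patches of a sufficiently large fixed size, we also obtain methods of linear cost, including a uniformly convergent V-cycle for three-dimensional Scott–Vogelius elements of degree at least six on Freudenthal meshes.

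**Key words.** indefinite linear systems, augmented Lagrangian, null space, inf-sup condition, Schwarz methods, multigrid

**AMS subject classifications.** 65F08, 65F10, 65F50, 65N55

## 1. Introduction.

Constrained problems in fluid dynamics, elasticity, electromagnetics, and optimization lead to linear systems

$$\begin{pmatrix}A&B\\B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\b\end{pmatrix},\tag{1.1}$$

where $A$ is $n\times n$ and symmetric positive semidefinite, and $B$ is $n\times p$. In the Stokes problem, for example, $A$ is a discrete Laplacian and $B^T$ is a discrete divergence.

Adding $\gamma B$ times the second block row to the first preserves the solution and changes the matrix to

$$\mathcal K(\gamma)=\begin{pmatrix}A_\gamma&B\\B^T&0\end{pmatrix},\qquad A_\gamma=A+\gamma BB^T.\tag{1.2}$$

Golub and Greif [17] studied the effect of $\gamma$ on three matrices: $A_\gamma$, $\mathcal K(\gamma)$, and the Schur complement $B^TA_\gamma^{-1}B$. A large $\gamma$ improves the last and spoils the first two, and they proposed $\gamma=\|A\|/\|B\|^2$ as a compromise. They noted that a fuller analysis would have to include the preconditioner. The need for a compromise in conditioning disappears if $A_\gamma$ can be preconditioned equally well for all large $\gamma$. Preconditioners of this kind are the essential component of the flow solvers in [4, 14].

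Their design follows a principle due to Schöberl [27] and to Lee, Wu, Xu, and Zikatanov [22]; see [5] for several penalty terms. The local spaces $\mathcal V_i$ of a block relaxation must capture the null space $\mathcal N=\ker B^T$:

$$\mathcal N=\sum_i(\mathcal N\cap\mathcal V_i).\tag{1.3}$$

This condition, with suitable bounds, has been verified one class of discretizations at a time. The proofs use discrete exact sequences [2, 21] or the structure of elements with discontinuous pressures [11, 13, 27, 29]. The results closest to ours are those of [13, 29], which obtain (1.3) for such elements from local Fortin operators. For three-dimensional Scott–Vogelius elements on Freudenthal meshes, a stable local decomposition of $\mathcal N$ was conjectured in [12]. A symmetric system with $A_\gamma$ can also be solved by returning to a $2\times2$ form [20], but that gives neither a relaxation for $A_\gamma$ nor a description of $\mathcal N$.

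Null-space methods [3, sect. 6] meet a related obstacle. They need a sparse matrix $Z$ whose columns span $\mathcal N$ and for which $Z^TAZ$ is well-conditioned. Finding a sparsest null basis is NP-hard [8], and sparsity alone says nothing about conditioning. Divergence-free wavelets [7, 23] rely on the structure of the de Rham complex. General operator-adapted bases [24, 26] decay exponentially, but truncating a null vector destroys the constraint.

*Scope of this paper.* We show that both obstacles are removed by a local form of the inf-sup condition, with no prior knowledge of the null space. The assumptions (A1)–(A3) are stated below.

1. Under (A1) and (A2), the Schwarz method for $A_\gamma$ is uniform in $\gamma$ after a coarse correction whose dimension is controlled by the small eigenvalues of $A_1$ (Theorem 2.4).
2. Under (A1)–(A3), there are matrices $Z$ and $Y$ with $O(\log n)$ nonzeros per row such that $\operatorname{range}(Z)=\mathcal N$ and $ZZ^T+\gamma^{-1}YY^T$ is spectrally equivalent to $A_\gamma^{-1}$, uniformly in $n$ and $\gamma\ge1$ (Theorem 3.1). This is our main result. The columns of $Z$ need not be independent.
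3. For Stokes problems on a square or cube, with sufficiently large patches of fixed size, the cost can be reduced to $O(n)$. This covers stable Scott–Vogelius elements on Freudenthal meshes and elements with a local Fortin operator on quasi-uniform meshes (Theorem 4.3 and Corollary 4.4).

*Assumptions throughout.* The matrix $A$ may be singular and $B$ may be rank deficient, but $A_1$ is positive definite and $\|A_1\|\le1$. With the scaling $\|A\|=\|B\|^2=1/2$, the value $\gamma=1$ is the one proposed in [17]. We write $\|\cdot\|$ for the 2-norm and set $(u,v)_E=u^TA_1v$.

Unknown number $a$ is attached to a point $\xi_a\in\mathbb R^d$. Distances are measured in the maximum norm $|\cdot|$, and a *patch* is an index set $\omega(\xi,r)=\{a:|\xi_a-\xi|\le r\}$ with $\xi\in\mathbb R^d$ and $r\ge1$.

- **(A1) Locality.** We have $A=F^TF$, and the nonzeros of each row of $F$ and of $B^T$ are attached to a set of diameter at most 1. Any such set carries at most $\nu$ unknowns. All the points lie within distance $n\ge2$ of each other, which is automatic unless the system decouples.
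- **(A2) Local stability.** There are $0<\beta\le1\le\Lambda$ such that, for every patch $\omega(\xi,r)$ and every $v$ supported in it, some $w$ supported in $\omega(\xi,\Lambda r)$ satisfies
$$B^Tw=B^Tv,\qquad\|w\|_E\le\beta^{-1}\|B^Tv\|.$$
- **(A3) Ellipticity** (not needed in section 2). There is $0<\alpha\le1$ such that the $m$th smallest eigenvalue of the principal submatrix of $A_1$ on any $\omega(\xi,r)$ is at least $\alpha m^{2/d}r^{-2}$.

For large $r$, (A2) is the usual inf-sup condition. It does not ask for a description of the range of $B^T$. The positive constants $c$ and $C$ depend only on the parameters in the assumptions being used, and $X\simeq X'$ means $cX'\preceq X\preceq CX'$. Arithmetic is exact.

Section 2 treats the Schwarz method, and section 3 constructs $Z$. Section 4 gives applications and two examples that limit possible improvements. Section 5 contains conclusions.

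## 2. A Schwarz approach.

Multiplying a null vector by a cutoff function violates the constraint, and $A_\gamma$ magnifies the violation by $\gamma$. We repair each piece locally, as is customary in the analysis of the continuous Stokes equations [15]. The repaired pieces no longer add up to the original vector. The useful observation is that the discrepancy is again an exact null vector, so it is not magnified and can be removed by iteration.

### 2.1. Separating the parameter.

Let $G$ be the symmetric matrix that maps $f$ to the vector $z\in\mathcal N$ satisfying $(z,v)_E=f^Tv$ for all $v\in\mathcal N$. The following elementary fact reduces all values of $\gamma$ to two problems without a parameter.

**PROPOSITION 2.1.** *Assume* (A2) *and let $\gamma\ge1$. Then*

$$\tfrac12\left(G+\gamma^{-1}A_1^{-1}\right)\preceq A_\gamma^{-1}\preceq\beta^{-2}\left(G+\gamma^{-1}A_1^{-1}\right).\tag{2.1}$$

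*Moreover, every $u$ can be written as $u=z+w$ with $z\in\mathcal N$ and*

$$\|z\|_E^2+\gamma\|w\|_E^2\le\beta^{-2}u^TA_\gamma u.\tag{2.2}$$

*Proof.* As in [17, Prop. 2.5], take an $E$-orthonormal basis with $BB^T\varphi_m=\sigma_m^2A_1\varphi_m$, where $0\le\sigma_m\le1$. If $\sigma_m\ne0$, then $\varphi_m$ is $E$-orthogonal to $\mathcal N$, so it has the least energy among all $w$ with $B^Tw=B^T\varphi_m$. Hence (A2) with a large $r$ gives $\sigma_m\ge\beta$.

In this basis the form of $A_\gamma$ is diagonal, with entries $1+(\gamma-1)\sigma_m^2$. These equal 1 when $\sigma_m=0$ and lie in $[\beta^2\gamma,\gamma]$ otherwise. Since $A_1^{-1}=\sum_m\varphi_m\varphi_m^T$ and $G=\sum_{\sigma_m=0}\varphi_m\varphi_m^T$, we obtain (2.1). For (2.2), let $z$ be the $E$-orthogonal projection of $u$ onto $\mathcal N$. ∎

To treat the two problems together, we let $\mathcal U$ stand for either $\mathcal N$ or $\mathbb R^n$. The vectors of $\mathcal U$ supported in $\omega$ form the space $\mathcal U(\omega)$.

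### 2.2. Localizing null vectors.

Let $D$ consist of the nonzero rows of $F$ and $B^T$, so that $\|v\|_E=\|Dv\|$. Fix a real number $H\ge1$. Each index, and each row of $D$, meets at most $C$ of the patches $\omega(Hi,2\Lambda H)$, $i\in\mathbb Z^d$. For vectors $v_i$ supported in these patches we therefore have

$$\Big\|\sum_iv_i\Big\|^2\le C\sum_i\|v_i\|^2,\tag{2.3}$$

and the same holds in the $E$-norm and the $A_\gamma$-norm. If $P_i$ are $E$-orthogonal projections onto spaces supported in these patches, then $\sum_i\|P_iv\|_E^2=(v,\sum_iP_iv)_E$, and so

$$\sum_i\|P_iv\|_E^2\le C\|v\|_E^2.\tag{2.4}$$

Let $\theta_i$ be the tensor product hat functions of the lattice $H\mathbb Z^d$, and let $\Theta_i=\operatorname{diag}(\theta_i(\xi_a))$. Then $\sum_i\Theta_i=I$. Assign to each row $\rho$ of $D$ the point $\xi'_\rho$ of one of its nonzeros, and define

$$\Theta_i'=\operatorname{diag}(\theta_i(\xi_\rho')),\qquad K_i=D\Theta_i-\Theta_i'D.$$

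The entries of $K_i$ are $D_{\rho a}(\theta_i(\xi_a)-\theta_i(\xi'_\rho))$. When $D_{\rho a}\ne0$, the difference is at most $d/H$ in modulus and is nonzero for at most $2^{d+1}$ values of $i$. Rows of $D$ have at most $\nu$ nonzeros, and its columns have norm at most 1. The Cauchy–Schwarz inequality thus gives

$$\sum_i\|K_iv\|^2\le2^{d+1}\nu d^2H^{-2}\|v\|^2.\tag{2.5}$$

We write $\omega_i=\omega(Hi,\Lambda H)$.

**LEMMA 2.2.** *Assume* (A1) *and* (A2), *and let $z\in\mathcal U$. Then $\Theta_iz=y_i+w_i$, where $y_i\in\mathcal U(\omega_i)$ and $w_i$ is supported in $\omega_i$. The vector $e=\sum_iw_i=z-\sum_iy_i$ belongs to $\mathcal U$, and*

$$\|e\|_E^2+\sum_i\|w_i\|_E^2\le CH^{-2}\|z\|^2,\qquad\sum_i\|y_i\|_E^2\le C\left(\|z\|_E^2+H^{-2}\|z\|^2\right).\tag{2.6}$$

*Proof.* If $\mathcal U=\mathbb R^n$, take $w_i=0$. If $\mathcal U=\mathcal N$, then $B^Tz=0$ implies $\|B^T\Theta_iz\|\le\|K_iz\|$. The vector $\Theta_iz$ is supported in $\omega(Hi,H)$. By (A2) there is $w_i$ supported in $\omega_i$ with

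$$B^Tw_i=B^T\Theta_iz,\qquad\|w_i\|_E\le\beta^{-1}\|K_iz\|.$$

The first inequality follows from (2.5) and (2.3). The second follows from $Dy_i=\Theta_i'Dz+K_iz-Dw_i$ and $\sum_i\theta_i^2\le1$. ∎

Fix $\tau\in(0,1]$, depending only on $d,\nu,\beta,\Lambda$, so that (2.6) implies $\|e\|_E\le\|z\|/(2\tau H)$.

**LEMMA 2.3.** *Assume* (A1) *and* (A2). *Let $\Pi$ be a linear map from a finite-dimensional space with norm $\|\cdot\|_*$ into $\mathcal U$, with $\|\Pi\tilde z\|_E\le K\|\tilde z\|_*$. Suppose that for each $z\in\mathcal U$ there is $\tilde z$ such that*

$$\|\tilde z\|_*\le K\|z\|_E,\qquad\|z-\Pi\tilde z\|\le\tau H\|z\|_E.\tag{2.7}$$

*Then each $z\in\mathcal U$ has an exact decomposition*

$$z=\Pi\hat z+\sum_iz_i,\qquad z_i\in\mathcal U(\omega_i),\qquad\|\hat z\|_*^2+\sum_i\|z_i\|_E^2\le C(1+K)^4\|z\|_E^2.\tag{2.8}$$

*Proof.* Apply Lemma 2.2 to $z-\Pi\tilde z$. This gives $z=\Pi\tilde z+\sum_iy_i+e$, where $\tilde z$ and the $y_i$ obey a bound of the form (2.8), $e\in\mathcal U$, and $\|e\|_E\le\frac12\|z\|_E$. Repeat with $e$ in place of $z$ and sum the geometric series. ∎

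### 2.3. Spectrum of the preconditioned block.

Let $R_i$ be the restriction to $\omega_i$. Omitting empty patches, the additive Schwarz preconditioner is

$$M_\gamma=\sum_iR_i^T\left(R_iA_\gamma R_i^T\right)^{-1}R_i.$$

We use the standard identity behind subspace and auxiliary space methods [31, 32]. If the matrices $T_i$ and $M=\sum_i\Pi_iT_i\Pi_i^T$ are positive definite, then

$$u^TM^{-1}u=\min\Big\{\sum_iu_i^TT_i^{-1}u_i:\ u=\sum_i\Pi_iu_i\Big\}.\tag{2.9}$$

**THEOREM 2.4.** *Assume* (A1) *and* (A2). *Let $H\ge1$, and let $N$ be the number of eigenvalues of $A_1$ below $(\tau H)^{-2}$.*

1. *The space $\sum_i\mathcal N(\omega_i)$ has codimension at most $N$ in $\mathcal N$.*
2. *For every $\gamma\ge1$, the eigenvalues of $M_\gamma A_\gamma$ are at most $C$, and all but at most $2N$ of them are at least $c$.*
3. *There is a coarse space of dimension at most $2N$, independent of $\gamma$, such that adding its exact correction to $M_\gamma$ puts all the eigenvalues in $[c,C]$ for every $\gamma\ge1$.*

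*Proof.* For each choice of $\mathcal U$, consider the span of the Ritz vectors of $A_1$ on $\mathcal U$ whose Ritz values are below $(\tau H)^{-2}$. By interlacing, its dimension is at most $N$. Orthogonal projection onto it satisfies (2.7), with $\Pi$ the inclusion, $\|\cdot\|_*=\|\cdot\|_E$, and $K=1$. Lemma 2.3 gives the first assertion.

Take the sum of the two spans as the coarse space. Split $u=z+w$ as in (2.2), apply (2.8) to $z$ in $\mathcal N$ and to $w$ in $\mathbb R^n$, and add corresponding pieces. The form $v^TA_\gamma v$ equals $\|v\|_E^2$ on $\mathcal N$ and never exceeds $\gamma\|v\|_E^2$. The $A_\gamma$-energies of the pieces therefore sum to at most

$$C\left(\|z\|_E^2+\gamma\|w\|_E^2\right)\le Cu^TA_\gamma u.$$

By (2.9) this is the lower bound in the third assertion. The upper bound follows from (2.3). The coarse correction is semidefinite of rank at most $2N$, so deleting it gives the second assertion. ∎

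In particular, there are no outliers at all once $H\ge\tau^{-1}\lambda_{\min}(A_1)^{-1/2}$.

## 3. A method of spanning the null space by sparse vectors.

The coarse space of Theorem 2.4 consists of dense vectors. We now use (A3) to construct local vectors on all scales, with a bounded number for each patch.

### 3.1. Derivation of the algorithm.

For $k\ge0$, $i\in\mathbb Z^d$, and $\Lambda\le t\le2\Lambda$, define

$$\omega_{k,i}(t)=\omega(2^ki,\,2^kt),\qquad\hat\omega_{k,i}=\omega_{k,i}(2\Lambda).$$

Let $G_{k,i}(t)$ be the symmetric matrix that maps $f$ to the minimizer of $\frac12\|v\|_E^2-f^Tv$ over $\mathcal U(\omega_{k,i}(t))$. When $\mathcal U=\mathcal N$, this amounts to solving (1.1) on the patch with $b=0$.

Such a local solution has a kink at the edge of its patch. To spread the kink without leaving $\mathcal U$, we average over the radius:

$$G_{k,i}=\frac1\Lambda\int_\Lambda^{2\Lambda}G_{k,i}(t)\,dt.\tag{3.1}$$

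This is a finite convex combination. Averaging local Dirichlet problems is an idea from the finite range decomposition of Green's functions [6]. The use of local eigenvectors in the first step below is familiar from spectral coarse spaces [30].

Fix an integer $s\ge1$ and let $J=\lceil\log_2(n/\sqrt\alpha)\rceil$. For $k=0,\dots,J+s$ and every nonempty $\hat\omega_{k,i}$, perform the following steps.

1. Compute orthonormal eigenvectors of the principal submatrix of $A_1$ on $\hat\omega_{k,i}$ for all eigenvalues not exceeding $4^{2s-k}$. Extend them by zero and collect them in $X_{k,i}$.
2. Form $\Psi_{k,i}=2^{-k}G_{k,i}X_{k,i}$.

Let $\Psi_k$ consist of all the columns of level $k$, and let $\Psi=[\Psi_0,\dots,\Psi_{J+s}]$. We call this matrix $Z$ when $\mathcal U=\mathcal N$ and $Y$ when $\mathcal U=\mathbb R^n$.

**THEOREM 3.1.** *Assume* (A1)–(A3). *There is $s$, depending only on $d,\nu,\beta,\Lambda,\alpha$, for which the following hold.*

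1. *Each row of $Z$ and of $Y$ has at most $C\log n$ nonzeros.*
2. *The range of $Z$ is $\ker B^T$, and the nonzero eigenvalues of $Z^TAZ$ lie in $[c,C]$.*
3. *For all $\gamma\ge1$,*
$$\left(A+\gamma BB^T\right)^{-1}\simeq ZZ^T+\gamma^{-1}YY^T.\tag{3.2}$$

### 3.2. Condition number and spectrum analysis.

By (A3) with $m=1$,

$$\|v\|\le Cr\|v\|_E\qquad\text{if }v\text{ is supported in }\omega(\xi,r).\tag{3.3}$$

The Ritz values of $A_1$ on $\mathcal U$ lie in $[\alpha n^{-2},1]$. For $0\le j\le J$, let $\mathcal U_j$ be spanned by the Ritz vectors with values in $(4^{-j-1},4^{-j}]$. These spaces decompose $\mathcal U$ orthogonally in both inner products. For $u\in\mathcal U_j$ and $v\in\mathcal U$,

$$\|u\|\le2^{j+1}\|u\|_E,\qquad|(u,v)_E|\le2^{-j}\|u\|_E\|v\|.\tag{3.4}$$

The matrix $P_{k,i}(t)=G_{k,i}(t)A_1$ is the $E$-orthogonal projection onto $\mathcal U(\omega_{k,i}(t))$. Let $\bar P_{k,i}=G_{k,i}A_1$ be its average. The spaces increase with $t$, so $\|\bar P_{k,i}v\|_E\le\|P_{k,i}(2\Lambda)v\|_E$. By (2.4) and the definition of $\Psi_k$,

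$$\sum_i\|\bar P_{k,i}v\|_E^2\le C\|v\|_E^2,\qquad\|\Psi_k^TA_1v\|^2=4^{-k}\sum_i\|X_{k,i}^T\bar P_{k,i}v\|^2.\tag{3.5}$$

The first lemma says that level $k$ interacts weakly with distant parts of the spectrum. The second says that level $j+s$ detects $\mathcal U_j$. Their constants do not depend on $s$.

**LEMMA 3.2.** *If $u\in\mathcal U_j$, then $\|\Psi_k^TA_1u\|\le C2^{-|j-k|/4}\|u\|_E$.*

*Proof.* By (3.5) it is enough to bound the seminorm

$$\eta(u)=2^{-k}\Big(\sum_i\|\bar P_{k,i}u\|^2\Big)^{1/2}.$$

Suppose first that $j\ge k$. Put $v_i=P_{k,i}(2\Lambda)u$ and $a^2=\sum_i\|v_i\|_E^2$. By (3.4), (2.3), and (3.3),

$$a^2=\Big(u,\sum_iv_i\Big)_E\le C2^{k-j}\|u\|_E\,a.$$

Since $\eta(u)\le Ca$ by (3.3), the assertion follows.

Now suppose that $j<k$. Set $H=2^{(j+k)/2}$ and $\delta=2^{(j-k)/2}$, so that $\delta=2^j/H=H/2^k$. Lemma 2.2 at the scale $H$, together with (3.4), gives

$$u=\sum_my_m+e,\qquad\sum_m\|y_m\|_E^2\le C\|u\|_E^2,\qquad\|e\|_E\le C\delta\|u\|_E,$$

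where $y_m\in\mathcal U(\omega(Hm,\Lambda H))$. By (3.3) and (3.5), $\eta(e)\le C\delta\|u\|_E$.

Fix $i$ and let $\ell_m=|Hm-2^ki|$. For a given $t$ there are three kinds of indices $m$.

- If $\ell_m+\Lambda H\le2^kt$, then $m$ is *inner*, and $P_{k,i}(t)y_m=y_m$.
- If $\ell_m-\Lambda H>2^kt+1$, then $m$ is *outer*. No row of $D$ meets both the patch and the support of $y_m$, so $P_{k,i}(t)y_m=0$.
- Otherwise $m$ is *crossing*. A given $m$ is crossing for at most a fraction $3\delta$ of the interval $\Lambda\le t\le2\Lambda$.

Inner and crossing indices satisfy $\ell_m\le4\Lambda2^k$. Let $a_i^2$ be the sum of $\|y_m\|_E^2$ over all $m$ with this property. We apply (2.3) and (3.3), at the scale $H$ to the inner terms and at the scale $2^k$ to the projection of the crossing terms. This gives

$$\Big\|P_{k,i}(t)\sum_my_m\Big\|^2\le CH^2a_i^2+C4^k\sum_{m\text{ crossing}}\|y_m\|_E^2.$$

Averaging over $t$ and using convexity of the squared norm,

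$$\Big\|\bar P_{k,i}\sum_my_m\Big\|^2\le C4^k(\delta^2+\delta)a_i^2.$$

Each $m$ contributes to at most $C$ of the numbers $a_i$. Hence $\eta(\sum_my_m)\le C\delta^{1/2}\|u\|_E$, as required. ∎

**LEMMA 3.3.** *Let $v\in\mathcal U$, let $u$ be its component in $\mathcal U_j$, and let $k=j+s$. Then*

$$\|u\|_E\le C2^{-s}\|v\|_E+C2^s\|\Psi_k^TA_1v\|.\tag{3.6}$$

*Proof.* We use section 2.2 with $H=2^k$. By (3.4), $H^{-1}\|u\|\le2^{1-s}\|u\|_E$. Put

$$g_i=\bar P_{k,i}v\in\mathcal U(\hat\omega_{k,i}),\qquad g^2=\sum_i\|g_i\|^2.$$

Write $\Theta_iu=y_i+w_i$ and $e=\sum_iw_i$ as in Lemma 2.2. The vector $y_i$ lies in the range of every $P_{k,i}(t)$, so $(y_i,v)_E=(y_i,g_i)_E$. Therefore

$$\|u\|_E^2=(u,v)_E=\sum_i(\Theta_iu,g_i)_E-\sum_i(w_i,g_i)_E+(e,v)_E.$$

By (2.6) and (3.5), the last two terms are bounded by $C2^{-s}\|u\|_E\|v\|_E$. The definition of $K_i$ gives

$$\sum_i(\Theta_iu,g_i)_E=\Big(u,\sum_i\Theta_ig_i\Big)_E-(Du)^T\sum_iK_ig_i+\sum_i(K_iu)^TDg_i.\tag{3.7}$$

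By (2.5) and (3.5), the third term is also bounded by $C2^{-s}\|u\|_E\|v\|_E$. A given row is nonzero in at most $C$ of the matrices $K_i$, so the second term is bounded by $CH^{-1}\|u\|_Eg$.

For the first term, apply Lemma 2.2 to $g_i$ and keep only the $i$th piece:

$$\Theta_ig_i=y_i'+w_i',\qquad y_i'\in\mathcal U(\omega_i),\qquad\|w_i'\|_E\le CH^{-1}\|g_i\|.$$

By (3.3), $\|w_i'\|\le C\|g_i\|$, and hence $\|y_i'\|\le C\|g_i\|$. Since $\sum_iy_i'\in\mathcal U$, we may apply (3.4) to it. With (2.3), the first term of (3.7) is then bounded by $C(2^{-j}+H^{-1})\|u\|_Eg$. Collecting the estimates,

$$\|u\|_E\le C2^{-s}\|v\|_E+C2^{s-k}g.\tag{3.8}$$

The choice of $X_{k,i}$ implies $\|g_i\|^2\le\|X_{k,i}^Tg_i\|^2+4^{k-2s}\|g_i\|_E^2$. By (3.5), therefore,

$$2^{-k}g\le\|\Psi_k^TA_1v\|+C4^{-s}\|v\|_E.$$

Substitution in (3.8) gives (3.6). ∎

*Proof of Theorem* 3.1. Let $u=\sum_ju_j$ with $u_j\in\mathcal U_j$. Lemma 3.2 and Young's convolution inequality give $\|\Psi^TA_1u\|\le C\|u\|_E$.

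For the converse, fix $j$, set $k=j+s$, and apply Lemma 3.3 to $v=\sum_{|m-k|\le8s}u_m$. Its component in $\mathcal U_j$ is $u_j$. Estimating $\Psi_k^TA_1(u-v)$ by Lemma 3.2, we find

$$\begin{aligned}\|u_j\|_E\le{}&C2^{-s}\Big(\sum_{|m-k|\le8s}\|u_m\|_E^2\Big)^{1/2}+C2^s\|\Psi_k^TA_1u\|\\&+C2^s\sum_{|m-k|>8s}2^{-|m-k|/4}\|u_m\|_E.\end{aligned}$$

Taking the 2-norm over $j$ gives

$$\|u\|_E\le C2^{-s}\left(\sqrt{16s+1}+1\right)\|u\|_E+C2^s\|\Psi^TA_1u\|.$$

Fix $s$ so that the first coefficient is at most $1/2$. Then

$$c\|u\|_E^2\le\|\Psi^TA_1u\|^2\le C\|u\|_E^2\qquad\text{for all }u\in\mathcal U.\tag{3.9}$$

Let $\mathcal U=\mathcal N$ and $u=Gf$. The columns of $Z$ lie in $\mathcal N$, so $Z^TA_1u=Z^Tf$, while $\|u\|_E^2=f^TGf$. Thus $ZZ^T\simeq G$, and in particular $\operatorname{range}(Z)=\mathcal N$. The nonzero eigenvalues of $Z^TAZ=Z^TA_1Z$ are those of $ZZ^TA_1$ on $\mathcal N$, which lie in $[c,C]$ by (3.9). In the same way $YY^T\simeq A_1^{-1}$, and (3.2) follows from (2.1).

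Finally, (A3) shows that $X_{k,i}$ has at most $(2\Lambda4^s/\sqrt\alpha)^d$ columns. Each index belongs to at most $(4\Lambda+1)^d$ patches $\hat\omega_{k,i}$ on each of the $J+s+1$ levels. This proves the sparsity bound. ∎

We can now return to the three matrices of [17].

**COROLLARY 3.4.** *Assume* (A1)–(A3), *let $\gamma\ge1$, and put $Q_\gamma=ZZ^T+\gamma^{-1}YY^T$.*

1. *The eigenvalues of $Q_\gamma A_\gamma$ lie in $[c,C]$.*
2. *The nonzero eigenvalues of $\gamma B^TA_\gamma^{-1}B$ lie in $[(1+\beta^{-2}\gamma^{-1})^{-1},1]$.*
3. *The nonzero eigenvalues of $\operatorname{diag}(Q_\gamma,\gamma I)\,\mathcal K(\gamma)$ lie in $[-C,-c]\cup[c,C]$.*

*Proof.* The first assertion is (3.2). The eigenvalues in the second are $\mu=\gamma\sigma^2/(1+(\gamma-1)\sigma^2)$ with $\beta\le\sigma\le1$; compare [17, Prop. 2.7]. With $A_\gamma^{-1}$ in place of $Q_\gamma$, each nonzero eigenvalue in the third is $1$ or $(1\pm\sqrt{1+4\mu})/2$. By the min-max principle, passing to a spectrally equivalent preconditioner multiplies each eigenvalue by a factor in $[c,C]$. ∎

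### 3.3. Remarks and discussion of computational aspects.

1. *Cost.* Applying $Q_\gamma$ takes $O(n\log n)$ operations, and changing $\gamma$ changes one scalar. The setup consists of local eigenproblems and local solves on all scales. We do not claim that its cost is nearly linear.
2. *Other blocks and weights.* If $A'$ is symmetric and $A'+BB^T\simeq A_1$, then $A'+\gamma BB^T\simeq A_\gamma$ for $\gamma\ge1$. The same $Z$ and $Y$ therefore serve for $A'$, which may be dense or indefinite. They also serve for $A+BWB^T$ whenever $W\simeq\gamma I$.
3. *A null-space method.* When $b=0$, the consistent system $Z^TAZv=Z^Tf$ gives $x=Zv$. Conjugate gradients reduce the energy error by a factor $\varepsilon$ in $O(\log(1/\varepsilon))$ steps, and every iterate satisfies the constraints exactly.

## 4. Examples.

In this section $\|\cdot\|_0$ and $(\cdot,\cdot)$ are the $L^2$ norm and inner product. Constants may depend on the domain, the element, and the regularity of the mesh, but not on the mesh size or on $\gamma$.

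### 4.1. Stokes elements with a local Fortin operator.

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polyhedral domain with a shape-regular quasi-uniform mesh of size $h$. Let $V_h\subset H_0^1(\Omega)^d$ and $S_h\ni1$ be velocity and pressure spaces of fixed degree. We assume the usual properties: both have $L^2$-stable local bases, the pressure basis has bounded, locally supported dual functions, and $S_h$ approximates $H^1$ functions to first order.

A *local Fortin operator* is a linear map $\Pi_h:H_0^1(\Omega)^d\to V_h$ that enlarges supports by at most $Ch$ and satisfies

$$(\operatorname{div}(v-\Pi_hv),q)=0\quad(q\in S_h),\qquad\|v-\Pi_hv\|_0+h\|\nabla\Pi_hv\|_0\le Ch\|\nabla v\|_0.\tag{4.1}$$

Such operators are known for the MINI element [1] and, under mild conditions on the mesh, for Taylor–Hood elements [10, 16].

Let $q_j$ be the pressure basis, normalized in $L^2$. Up to fixed factors, we take

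$$v^TAv=h^{2-d}\|\nabla v\|_0^2,\qquad(B^Tv)_j=h^{1-d/2}(\operatorname{div}v,q_j).$$

**PROPOSITION 4.1.** *If a local Fortin operator exists, then* (A1)–(A3) *hold uniformly in $h$.*

*Proof.* Let the points $\xi_a$ be the nodes divided by a sufficiently large multiple of $h$. Factoring the element matrices gives (A1). A vector supported in $\omega(\xi,r)$ represents an $H_0^1$ function on a cube of side $Crh$. Comparison with the Dirichlet eigenvalues of that cube gives (A3).

For (A2), let $v$ be such a function, and put $g=\sum_j(\operatorname{div}v,q_j)q_j^*$, where $q_j^*$ are the dual functions. Then $g$ and $\operatorname{div}v$ have the same moments against $S_h$, so $g$ has mean zero. Its support has diameter at most $Crh$, and $\|g\|_0\le Ch^{d/2-1}\|B^Tv\|$.

If $rh$ is small, this support lies in a subdomain of diameter at most $Crh$ that is star-shaped with respect to a ball of radius $crh$. Otherwise we use $\Omega$ itself. On that domain, Bogovskii's theorem [15, Chap. III] gives $\tilde w\in H_0^1$ with $\operatorname{div}\tilde w=g$ and $\|\nabla\tilde w\|_0\le C\|g\|_0$. The vector $w=\Pi_h\tilde w$ satisfies (A2). ∎

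Theorems 2.4 and 3.1 thus apply to these continuous pressure elements, whatever the topology of $\Omega$.

### 4.2. Structured grids.

On a structured grid the qualitative condition (1.3) needs no stability at all. Suppose that the basis functions are the integer translates of finitely many compactly supported functions. Let $\mathcal V^{(m)}$ be the span of those supported in $[0,m]^d$. Let $\mathcal N^{(m)}\subset\mathcal V^{(m)}$ consist of the functions that satisfy every member of a translation-invariant family of homogeneous linear constraints. We use the module viewpoint of multidimensional systems theory [25].

**PROPOSITION 4.2.** *There is $m_0$ such that, for all $m\ge m_0$, the space $\mathcal N^{(m)}$ is the sum of the translates of $\mathcal N^{(m_0)}$ by the vectors in $\{0,\dots,m-m_0\}^d$.*

*Proof.* Take the polynomial ring with one variable for each $e\in\{0,1\}^d$. Let that variable act from $\mathcal V^{(m)}$ to $\mathcal V^{(m+1)}$ as translation by $e$. This makes $\bigoplus_m\mathcal V^{(m)}$ a graded module. It is finitely generated, because for large $m$ every basis function in $[0,m]^d$ lies in one of the corner cubes of side $m-1$. By Hilbert's basis theorem, the graded submodule $\bigoplus_m\mathcal N^{(m)}$ is generated in degrees at most some $m_0$. This is the assertion. ∎

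Uniform estimates require stability. Let $\Omega=(0,1)^d$ with $d=2$ or $3$. The Freudenthal mesh of level $l$ divides $\Omega$ into cubes of side $h_l=2^{-l}$, and each cube into $d!$ simplices sharing its main diagonal. Let $V_l\subset H_0^1(\Omega)^d$ consist of the continuous piecewise polynomials of degree $q$. These spaces are nested, as are their divergence-free subspaces $\mathcal N_l$. The augmented block of the Scott–Vogelius method represents

$$a_\gamma(u,v)=(\nabla u,\nabla v)+\gamma(\operatorname{div}u,\operatorname{div}v).$$

Its inf-sup condition says that for every $l$ and every $v\in V_l$ there is $w\in V_l$ with

$$\operatorname{div}w=\operatorname{div}v,\qquad\|\nabla w\|_0\le C\|\operatorname{div}v\|_0.\tag{4.2}$$

This holds for $d=2$, $q\ge4$ [28], and for $d=3$, $q\ge6$ [33].

Here the global condition already implies (A2). Measure distances in units of $h_l$. A function supported in a patch of radius $r$ is supported in a subcube of $\Omega$ with $2^m\le Cr$ cells on a side. The mesh of that subcube is a scaled copy of level $m$, and (4.2) is invariant under scaling. Lemma 2.2 therefore applies on every level. Let $V_{l,i}\subset V_l$ be the space belonging to the patch $\omega_i$.

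**THEOREM 4.3.** *Assume* (4.2). *There is a fixed $H$ with the following property. The symmetric V-cycle for $a_\gamma$ on $V_0\subset\dots\subset V_L$, with the natural inclusions and one block Gauss–Seidel sweep over the $V_{l,i}$ before and after each coarse correction, contracts in the $a_\gamma$-norm by a factor bounded away from 1 independently of $L$ and $\gamma\ge1$. One cycle costs $O(\dim V_L)$ operations.*

*Proof.* Write $\|\cdot\|_\gamma$ for the $a_\gamma$-norm and $\mu=(l,i)$. By [31, Thm. 4.4], a sweep of exact corrections over all the $V_\mu$ multiplies the squared error by at most $1-1/(C_0(1+C_1)^2)$, provided that

- (i) every $u\in V_L$ is a sum of $u_\mu\in V_\mu$ with $\sum\|u_\mu\|_\gamma^2\le C_0\|u\|_\gamma^2$;
- (ii) $\sum_{\mu,\mu'}|a_\gamma(u_\mu,v_{\mu'})|\le C_1(\sum\|u_\mu\|_\gamma^2)^{1/2}(\sum\|v_\mu\|_\gamma^2)^{1/2}$ for all $u_\mu,v_\mu\in V_\mu$.

The V-cycle consists of two such sweeps. Until $H$ is fixed, $C$ does not depend on it.

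We first prove (ii). Extend all functions by zero. The functions of $V_{m,i}$ are supported in cubes $\square_{m,i}$ of side at most $CHh_m$, with bounded overlap on each level. If $l\le m$ and $\phi$ is a piecewise polynomial of degree at most $q$ on level $l$, then

$$\sum_i\min_{\text{constants }\bar\phi}\|\phi-\bar\phi\|_{L^2(\square_{m,i})}^2\le C\min\{1,H2^{l-m}\}\,\|\phi\|_0^2.\tag{4.3}$$

Bounded overlap gives the bound $C\|\phi\|_0^2$. If $\varepsilon=H2^{l-m}<1$, the cubes contained in a single simplex contribute at most $C\varepsilon^2\|\phi\|_0^2$, by the Poincaré and inverse inequalities. The remaining cubes cover at most a fraction $C\varepsilon$ of each simplex. They contribute at most $C\varepsilon\|\phi\|_0^2$, by the equivalence of norms on polynomials.

Apply (4.3) to $\phi=(\nabla u_{l,i},\sqrt\gamma\operatorname{div}u_{l,i})$. The gradient and divergence of $v_{m,i'}$ have mean zero, and each cube of level $m$ meets at most $C$ cubes of level $l$. Hence

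$$\sum_{i,i'}|a_\gamma(u_{l,i},v_{m,i'})|\le C\min\{1,H2^{l-m}\}^{1/2}\Big(\sum_i\|u_{l,i}\|_\gamma^2\Big)^{1/2}\Big(\sum_{i'}\|v_{m,i'}\|_\gamma^2\Big)^{1/2}.$$

Summing over the levels proves (ii) with $C_1=C\log(2H)$, for every $\gamma\ge0$.

For (i), let $z\in\mathcal N_L$. Decompose it as $z=\sum_lz_l$, where $z_l\in\mathcal N_l$ is $H_0^1$-orthogonal to $\mathcal N_{l-1}$ for $l\ge1$. We claim that

$$\|z_l\|_0\le Ch_l\|\nabla z_l\|_0.\tag{4.4}$$

For $l=0$ this is Friedrichs' inequality. For $l\ge1$, let $\phi$ be the Stokes velocity with load $z_l$. Since $\Omega$ is convex, the $H^2$ norm of the velocity and the $H^1$ norm of the pressure are at most $C\|z_l\|_0$ [9, 19]. Interpolating $\phi$ and correcting the divergence by (4.2), we obtain $\phi'\in\mathcal N_{l-1}$ with $\|\nabla(\phi-\phi')\|_0\le Ch_l\|z_l\|_0$. Then $\|z_l\|_0^2=(\nabla(\phi-\phi'),\nabla z_l)$, which gives (4.4).

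By Lemma 2.2 and (4.4), $z_l=\sum_iy_{l,i}+\sum_iw_{l,i}$, where both $y_{l,i}$ and $w_{l,i}$ lie in $V_{l,i}$, the $y_{l,i}$ are divergence-free, and

$$\sum_i\|\nabla y_{l,i}\|_0^2\le C\|\nabla z_l\|_0^2,\qquad\sum_i\|\nabla w_{l,i}\|_0^2\le CH^{-2}\|\nabla z_l\|_0^2.$$

The remainder $e=\sum_{l,i}w_{l,i}$ belongs to $\mathcal N_L$. By (ii) with $\gamma=0$,

$$\|\nabla e\|_0^2\le CH^{-2}\log(2H)\,\|\nabla z\|_0^2.$$

Fix $H$ so that the coefficient is at most $1/4$, and iterate. This expresses $z$ exactly as a sum of local divergence-free functions with total energy at most $C\|\nabla z\|_0^2$.

The same argument without the constraint, using the Poisson problem, decomposes any $w\in V_L$ stably in $H_0^1$. Combining the two decompositions through (2.2), as in Theorem 2.4, gives (i). The cost bound holds because the patches have bounded size and $\dim V_l$ grows geometrically. ∎

Proposition 4.2 and Theorem 4.3 establish a form of the decomposition conjectured in [12], for patches of bounded size. The spanning property holds in every degree, and uniform multilevel stability holds in every degree that satisfies (4.2). We do not settle whether vertex patches suffice.

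The V-cycle carries over to other elements and to unstructured meshes, in the manner of [18, 32].

**COROLLARY 4.4.** *Let $\Omega$ be the unit square or cube, and let $V_h,S_h$ be a pair as in section* 4.1 *with a local Fortin operator. Let $T_\gamma$ be the V-cycle of Theorem* 4.3 *with $q=6$ and $h_L$ comparable to $h$, for the form $a_\gamma$ scaled like $A$. For a sufficiently large fixed $H$ and all $\gamma\ge1$,*

$$A_\gamma^{-1}\simeq M_\gamma+\Pi_hT_\gamma\Pi_h^T.$$

*The right-hand side can be applied in $O(n)$ operations.*

*Proof.* The matrix of $\Pi_h:V_L\to V_h$ is sparse by locality. By (4.1), this map is bounded between the two augmented norms uniformly in $\gamma$, and it takes $\mathcal N_L$ into $\mathcal N$.

Let $z\in\mathcal N$, let $\tilde z$ be its $H_0^1$ projection onto $\mathcal N_L$, and put $e=z-\tilde z$. Let $(\phi,\pi)$ solve the Stokes problem with load $e$. Choose $\phi'\in\mathcal N_L$ as in the preceding proof, and a first order approximation $\pi'\in S_h$ of $\pi$. Then

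$$\|e\|_0^2=(\nabla(\phi-\phi'),\nabla e)-(\pi-\pi',\operatorname{div}z)\le Ch\|e\|_0\|\nabla z\|_0.$$

Together with (4.1), this gives $\|z-\Pi_h\tilde z\|_0\le Ch\|\nabla z\|_0$. In matrix terms, $\|z-\Pi_h\tilde z\|\le C\|z\|_E$, so (2.7) holds once $H\ge C/\tau$. Projection onto $V_L$ gives the same conclusion without the constraint. Lemma 2.3, (2.2), (2.3), and (2.9) complete the proof as in Theorem 2.4. ∎

### 4.3. Two limiting examples.

*Global stability is not enough.* Attach unknowns to the points $(t,j)$ with $0\le t\le m$ and $0\le j\le m+t$, so that $n=(m+1)(3m+2)/2$. Write $v_t(\zeta)=\sum_jv_{t,j}\zeta^j$. Let $A=I/4$, and let $B^Tv$ consist of the coefficients of

$$\tfrac12\left(v_t-\tfrac14(1+\zeta)v_{t-1}\right),\qquad t=1,\dots,m.$$

Multiplication by $(1+\zeta)/4$ has norm at most $1/2$, so the singular values of $B$ lie in $[1/4,3/4]$. Thus (A1), (A3), and the global inf-sup condition hold uniformly in $m$.

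The null vectors are given by $v_t=4^{-t}(1+\zeta)^tv_0$. By Descartes' rule of signs, a nonzero polynomial with a $t$-fold root at $-1$ has at least $t+1$ nonzero coefficients. Every nonzero null vector therefore has at least $n/3$ nonzeros. Since $\dim\mathcal N=m+1$, every matrix whose columns span $\mathcal N$ has at least $cn^{3/2}$ nonzeros.

Moreover, no patch of diameter less than $m$ supports a nonzero null vector. For such patches $M_\gamma\to0$ as $\gamma\to\infty$, and $m+1$ eigenvalues of $M_\gamma A_\gamma$ tend to zero, although $A_1\succeq I/4$. Both Theorem 2.4 and Theorem 3.1 would be false with the global condition in place of (A2).

*The logarithm is necessary.* Take $d=1$, $B=0$, and $A=\frac14\operatorname{tridiag}(-1,2,-1)$. Assumptions (A1)–(A3) hold. Let $Z$ be any matrix satisfying the second assertion of Theorem 3.1, so that $ZZ^T\simeq A^{-1}$.

Each column $z$ satisfies $z^TAz\le C$. If it has $k$ nonzeros, then each entry is within $k$ steps of a zero entry or of the boundary. This gives $\|z\|^2\le4k^2z^TAz$, and hence $z^TA^{1/2}z\le\|z\|\,\|A^{1/2}z\|\le Ck$. Summing over the columns,

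$$C\operatorname{nnz}(Z)\ge\operatorname{tr}\left(A^{1/2}ZZ^T\right)\ge c\operatorname{tr}A^{-1/2}=c\sum_{j=1}^n\frac1{\sin\frac{j\pi}{2n+2}}\ge\frac{2c}{\pi}\,n\log n.$$

## 5. Concluding remarks.

We have studied the augmented $(1,1)$ block of sparse indefinite systems that satisfy the inf-sup condition on all scales. Local stability forces the null space to be generated locally, up to a defect controlled by the small eigenvalues of $A+BB^T$. For second order problems it gives an exact spanning set that is uniformly well-conditioned in energy and has the optimal order of sparsity. After preconditioning, $\gamma$ can then be increased to improve the Schur complement while the other two condition numbers considered in [17] stay bounded.

The analysis does not address the loss of accuracy that very large $\gamma$ causes in floating point arithmetic. The patch sizes produced by the proofs are bounded but have not been optimized or tested numerically. It also remains open whether $Z$ can be computed in nearly linear time under (A1)–(A3) alone, and whether its columns can be chosen independent.
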